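# A Short Proof of the PAC-Bayes Bounds with Data Dependent Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the expectation-prior PAC-Bayes bound of Parrado-Hernández, Ambroladze, Shawe-Taylor and Sun (2012). Their proof estimates a mean in feature space by a result that rests on McDiarmid's inequality and symmetrization. We replace this machinery by one calculus lemma: inside $\cosh\|\cdot\|$, a random vector of norm at most $\rho$ can be exchanged for its mean at the cost of a factor $e^{\rho^2/2}$. The argument needs no martingale, ghost sample or estimate of an expected norm. It also tightens the bound, lowering the coefficient $2+\sqrt{2\ln(2/\delta)}$ to $\sqrt{2\ln(4/\delta)}$. The versions for mixture priors, non-spherical priors and priors learnt from separate data are proved as well.

**Keywords:** PAC-Bayes bound, support vector machine, expectation prior, Hoeffding's lemma

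## 1. Introduction

The PAC-Bayes bound (McAllester, 1999; Seeger, 2002; Langford, 2005) controls the error of a randomized classifier through its divergence from a prior. For support vector machines (SVMs) with Gaussian randomization, this divergence is half the squared distance from the weight vector to the centre of the prior. A well placed centre therefore gives a tighter bound.

Ambroladze et al. (2007) chose the centre using examples set aside for that purpose. Parrado-Hernández et al. (2012), referred to below as PASS, extended that method and introduced a second one that sets no examples aside. It centres the prior at a multiple of the unknown vector $\mathbb E[y\phi(\mathbf x)]$ and pays for estimating this vector. We take the resulting expectation-prior bound, their Theorem 9 with its extensions in Theorems 10 and 11, as the main theorem. It is the one that requires probabilistic work beyond the classical PAC-Bayes bound.

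PASS obtain the estimate from Shawe-Taylor and Cristianini (2004), where it is proved by symmetrization and the inequality of McDiarmid (1989). The simplest earlier argument known to us drops the symmetrization, but still combines McDiarmid's inequality with a separate bound on the expected norm (Bach, 2009, Proposition 12; Tolstikhin et al., 2017, Proposition A.1). Rivasplata et al. (2018) follow this pattern for priors centred at the expected output of a stable algorithm. A more direct approach uses the function $\cosh\|\cdot\|$ (Pinelis and Sakhanenko, 1985; Pinelis, 1994; Juškevičius and Šileikis, 2026). Those results concern centred vectors, however. Centring can double the bound on the norm, and the Hoeffding-type inequality of Pinelis is then too weak to give the theorem.

Our observation is that the vectors need not be centred, because the convexity of $\ln\cosh\|\cdot\|$ absorbs the mean at no cost. The whole estimate then follows from the textbook computation behind Hoeffding's lemma. The choice of prior and the reduction to a mean estimate remain those of PASS.

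Section 2 recalls the classical bound, with its proof. Section 3 derives the data dependent bounds, and the new argument is in Section 3.2. Section 4 compares it with earlier proofs, and Section 5 concludes.

## 2. PAC-Bayes Bound for Linear Classifiers

The material in this section is standard. Let $S=\{(\mathbf x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\mathcal D$ on $\mathcal X\times\{-1,1\}$.

**Definition 1 (True and empirical errors)** *For a classifier $c$, let $c_{\mathcal D}=\Pr_{\mathcal D}(c(\mathbf x)\ne y)$, and let $\hat c_S$ be the fraction of $S$ that $c$ misclassifies. For a distribution $Q$ on classifiers, let $Q_{\mathcal D}=\mathbb E_{c\sim Q}\,c_{\mathcal D}$ and $\hat Q_S=\mathbb E_{c\sim Q}\,\hat c_S$.*

We write $\mathrm{KL}(Q\|P)=\mathbb E_Q\ln\frac{dQ}{dP}$, which is infinite if the density does not exist, and
$$\mathrm{kl}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}.$$
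The function $\mathrm{kl}$ is jointly convex by the log-sum inequality. PASS mostly use its one-sided version $KL_+$, which is set to zero when $p\le q$. Since $KL_+\le\mathrm{kl}$, it suffices to bound $\mathrm{kl}$.

**Theorem 2 (PAC-Bayes bound)** *Let $P$ be a prior that does not depend on $S$, and let $\delta\in(0,1]$. With probability at least $1-\delta$, every $Q$ satisfies*
$$\mathrm{kl}(\hat Q_S\|Q_{\mathcal D})\le\frac{\mathrm{KL}(Q\|P)+\ln\frac{m+1}{\delta}}{m}.$$

**Proof** This is the usual argument (Seeger, 2002; Germain et al., 2009). Put $g(c)=m\,\mathrm{kl}(\hat c_S\|c_{\mathcal D})$. If $c_{\mathcal D}\in\{0,1\}$, then $g(c)=0$ almost surely. Otherwise the powers of $c_{\mathcal D}$ and $1-c_{\mathcal D}$ in the binomial law of $m\hat c_S$ cancel, leaving
$$\mathbb E_S\,e^{g(c)}=\sum_{k=0}^m\binom mk\Big(\frac km\Big)^k\Big(1-\frac km\Big)^{m-k}\le m+1,$$
as each term is a probability. By Tonelli's theorem and Markov's inequality, $\mathbb E_Pe^g\le(m+1)/\delta$ with probability at least $1-\delta$. For any $Q$ of finite divergence, two applications of Jensen's inequality give
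$$m\,\mathrm{kl}(\hat Q_S\|Q_{\mathcal D})-\mathrm{KL}(Q\|P)\le\mathbb E_Q\Big[g-\ln\frac{dQ}{dP}\Big]\le\ln\mathbb E_Pe^{g}.\qquad\blacksquare$$

Given priors $P_1,\dots,P_J$ with positive weights $\pi_j$ summing to one, apply the theorem to each $P_j$ with $\pi_j\delta$ in place of $\delta$. With probability at least $1-\delta$, for all $Q$ and $j$,
$$\mathrm{kl}(\hat Q_S\|Q_{\mathcal D})\le\frac{\mathrm{KL}(Q\|P_j)+\ln\frac{m+1}{\pi_j\delta}}{m}.\tag{1}$$
This is Theorem 6 of PASS.

Now let $\phi$ map $\mathcal X$ into a separable Hilbert space, and consider the classifiers $c_{\mathbf u}(\mathbf x)=\operatorname{sign}\langle\mathbf u,\phi(\mathbf x)\rangle$. For a unit vector $\mathbf w$ and a scalar $\mu$, the posterior $Q(\mathbf w,\mu)$ draws $\mathbf u$ from $\mathcal N(\mathbf v,I)$, where $\mathbf v=\mu\mathbf w$.

For a unit vector $\mathbf e$, a multiple $\mathbf p$ of $\mathbf e$ and $\tau>0$, let $P_{\mathbf e,\tau}(\mathbf p)$ be the Gaussian with mean $\mathbf p$, variance $\tau^2$ along $\mathbf e$, and identity covariance orthogonally to $\mathbf e$. In an orthonormal basis beginning with $\mathbf e$, prior and posterior both have independent coordinates.¹ Their divergence is therefore a sum of terms of the form
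$$\mathrm{KL}\big(\mathcal N(a,1)\,\|\,\mathcal N(b,\sigma^2)\big)=\frac12\Big(\ln\sigma^2-1+\frac{1+(a-b)^2}{\sigma^2}\Big).$$
Writing $\mathbf v^\perp$ for the component of $\mathbf v$ orthogonal to $\mathbf e$, we get
$$2\,\mathrm{KL}\big(Q(\mathbf w,\mu)\|P_{\mathbf e,\tau}(\mathbf p)\big)=\ln\tau^2+\tau^{-2}-1+\tau^{-2}\langle\mathbf e,\mathbf v-\mathbf p\rangle^2+\|\mathbf v^\perp\|^2.\tag{2}$$
For $\tau=1$ the right side is $\|\mathbf v-\mathbf p\|^2$. Taking also $\mathbf p=\mathbf 0$, Theorem 2 gives Corollary 4 of PASS.

¹ In infinite dimension, $\mathbf u$ is the sequence of these coordinates, and $\langle\mathbf u,\phi(\mathbf x)\rangle$ is the upper limit of the partial sums of $\sum_k u_k\phi_k(\mathbf x)$. For each $\mathbf x$ the series converges almost surely. Its law under the posterior is $\mathcal N(\langle\mathbf v,\phi(\mathbf x)\rangle,\|\phi(\mathbf x)\|^2)$, so the errors do not depend on the basis.

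## 3. PAC-Bayes Bounds with Data Dependent Priors for SVMs

We treat the two kinds of prior in turn. The first is an immediate consequence of Section 2. We include it for completeness and claim no simplification there.

### 3.1 Priors Learnt from Separate Training Data

Let $T$ consist of $r<m$ examples of $S$ whose indices are fixed in advance, and let $\mathbf w_r$ be a unit vector computed from $T$.

**Corollary 3 (Separate-set prior bounds)** *Fix $\delta\in(0,1]$, $\tau>0$, scalars $\eta_1,\dots,\eta_J$ and positive weights $\pi_j$ summing to one. With probability at least $1-\delta$, for all $\mathbf w$, $\mu$ and $j$,*
$$\mathrm{kl}\big(\hat Q_{S\setminus T}(\mathbf w,\mu)\|Q_{\mathcal D}(\mathbf w,\mu)\big)\le\frac{\frac12K_j+\ln\frac{m-r+1}{\pi_j\delta}}{m-r},$$
*where $K_j$ is the right side of (2) with $\mathbf e=\mathbf w_r$ and $\mathbf p=\eta_j\mathbf w_r$.*

**Proof** Conditionally on $T$, the priors are fixed and $S\setminus T$ is an independent sample of size $m-r$. Apply (1) and (2), then average over $T$. ■

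The case $J=1$ is Theorem 8 of PASS. The case $\tau=1$, $\pi_j=1/J$ gives their Corollaries 5 and 7.

### 3.2 The Expectation Prior

Define
$$\mathbf w_p=\mathbb E_{\mathcal D}[y\phi(\mathbf x)],\qquad\hat{\mathbf w}_p=\frac1m\sum_{i=1}^my_i\phi(\mathbf x_i),\qquad R=\sup_{\mathbf x}\|\phi(\mathbf x)\|.$$
We may assume $0<R<\infty$. Let $H(\mathbf z)=\cosh\|\mathbf z\|$. The proof rests on the following reversal of Jensen's inequality.

**Lemma 4 (Replacing a vector by its mean)** *If a random vector $\mathbf X$ satisfies $\|\mathbf X\|\le\rho$, then for every fixed $\mathbf z$,*
$$\mathbb E\,H(\mathbf z+\mathbf X)\le e^{\rho^2/2}\,H(\mathbf z+\mathbb E\mathbf X).$$

**Proof** Let $\partial_{\mathbf h}$ denote differentiation in the direction $\mathbf h$. For $k\ge1$, the Cauchy–Schwarz inequality gives
$$\partial_{\mathbf h}^2\|\mathbf z\|^{2k}=2k\|\mathbf z\|^{2k-2}\|\mathbf h\|^2+2k(2k-2)\|\mathbf z\|^{2k-4}\langle\mathbf z,\mathbf h\rangle^2\le2k(2k-1)\|\mathbf z\|^{2k-2}\|\mathbf h\|^2,$$
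where the second summand is absent for $k=1$. Since $H(\mathbf z)=\sum_{k\ge0}\|\mathbf z\|^{2k}/(2k)!$, it follows that $\partial^2_{\mathbf h}H\le\|\mathbf h\|^2H$ everywhere. The series also shows that $H$ is smooth, with derivatives bounded on bounded sets, so we may differentiate under expectations.

Thus $f(t)=\ln\mathbb E\,H(\mathbf z+t\mathbf X)$ satisfies
$$f''(t)=\frac{\mathbb E\,(\partial_{\mathbf X}^2H)(\mathbf z+t\mathbf X)}{\mathbb E\,H(\mathbf z+t\mathbf X)}-f'(t)^2\le\rho^2 .$$
The function $\ln H$ is convex, because $\ln\cosh$ is convex and increasing on $[0,\infty)$. Taylor's formula for $f$ and then the tangent inequality for $\ln H$ give
$$f(1)-\frac{\rho^2}2\le f(0)+f'(0)=\ln H(\mathbf z)+\langle\nabla\ln H(\mathbf z),\mathbb E\mathbf X\rangle\le\ln H(\mathbf z+\mathbb E\mathbf X).\qquad\blacksquare$$

The function $H$ and the bound on its second derivative come from Pinelis and Sakhanenko (1985) and Pinelis (1994). Differentiating the logarithm of an expectation twice is the textbook proof of the lemma of Hoeffding (1963); see Boucheron et al. (2013, Lemma 2.2). The step added here is the last inequality, which allows $\mathbb E\mathbf X\neq\mathbf 0$. We do not know of an earlier statement of the lemma.

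**Theorem 5 (Expectation-prior PAC-Bayes bound)** *Fix $\eta\ge0$ and $\delta\in(0,1]$, and put $\varepsilon=\frac{R}{\sqrt m}\sqrt{2\ln\frac4\delta}$. With probability at least $1-\delta$, for all $\mathbf w$ and $\mu$,*
$$\mathrm{kl}\big(\hat Q_S(\mathbf w,\mu)\|Q_{\mathcal D}(\mathbf w,\mu)\big)\le\frac{\frac12\big(\|\mu\mathbf w-\eta\hat{\mathbf w}_p\|+\eta\varepsilon\big)^2+\ln\frac{2(m+1)}\delta}{m}.$$

**Proof** Let $\lambda=\varepsilon/R^2$. The vectors $\mathbf X_i=\lambda y_i\phi(\mathbf x_i)$ are independent, with mean $\lambda\mathbf w_p$ and norm at most $\lambda R$. Use Lemma 4 to replace them by their means one at a time, holding the others fixed:
$$\mathbb E\,H\Big(\sum_{i=1}^m\mathbf X_i-m\lambda\mathbf w_p\Big)\le e^{m\lambda^2R^2/2}H(\mathbf 0)=e^{m\lambda^2R^2/2}.$$
The argument of $H$ on the left is $m\lambda(\hat{\mathbf w}_p-\mathbf w_p)$. Since $\cosh t\ge e^t/2$, Markov's inequality gives
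$$\Pr\big(\|\hat{\mathbf w}_p-\mathbf w_p\|>\varepsilon\big)\le2e^{m\lambda^2R^2/2-m\lambda\varepsilon}=2e^{-m\varepsilon^2/(2R^2)}=\frac\delta2.\tag{3}$$
Outside this event, the triangle inequality gives, for all $\mathbf w$, $\mu$ and $\eta\ge0$,
$$\|\mu\mathbf w-\eta\mathbf w_p\|\le\|\mu\mathbf w-\eta\hat{\mathbf w}_p\|+\eta\varepsilon.\tag{4}$$
The prior $P=\mathcal N(\eta\mathbf w_p,I)$ does not depend on $S$, and $\mathrm{KL}(Q(\mathbf w,\mu)\|P)=\frac12\|\mu\mathbf w-\eta\mathbf w_p\|^2$. Apply Theorem 2 to $P$ with $\delta/2$ in place of $\delta$, and insert (4). The two failure probabilities add up to at most $\delta$. ■

Theorem 9 of PASS has $\frac R{\sqrt m}(2+s)$ in place of $\varepsilon$, where $s=\sqrt{2\ln(2/\delta)}>1$. It follows from Theorem 5 for every $m$ and $\delta$, because
$$\sqrt{2\ln(4/\delta)}=\sqrt{s^2+2\ln2}<1+s.\tag{5}$$

The mixture and non-spherical versions need no further estimate.

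**Corollary 6 (Mixture and τ-expectation-prior bounds)** *Fix $\delta\in(0,1]$, $\tau\ge1$, scalars $\eta_1,\dots,\eta_J\ge0$ and positive weights $\pi_j$ summing to one. Write $A_j=\|\mu\mathbf w-\eta_j\hat{\mathbf w}_p\|+\eta_j\varepsilon$, with $\varepsilon$ as in Theorem 5. With probability at least $1-\delta$, for all $\mathbf w$, $\mu$ and $j$,*
$$\mathrm{kl}\big(\hat Q_S(\mathbf w,\mu)\|Q_{\mathcal D}(\mathbf w,\mu)\big)\le\frac{\frac12\Big(\ln\tau^2+\frac{A_j^2-\mu^2+1}{\tau^2}+\mu^2-1\Big)+\ln\frac{2(m+1)}{\pi_j\delta}}{m}.$$

**Proof** Let $\mathbf e=\mathbf w_p/\|\mathbf w_p\|$, or any fixed unit vector if $\mathbf w_p=\mathbf 0$. Apply (1), with $\delta/2$, to the priors $P_{\mathbf e,\tau}(\eta_j\mathbf w_p)$. By Pythagoras' theorem, the right side of (2) equals
$$\ln\tau^2+\tau^{-2}\|\mathbf v-\eta_j\mathbf w_p\|^2+(1-\tau^{-2})\big(\|\mathbf v^\perp\|^2-1\big).$$
Outside the event in (3), inequality (4) gives $\|\mathbf v-\eta_j\mathbf w_p\|\le A_j$ for all $j$ at once. It remains to use $\|\mathbf v^\perp\|^2\le\mu^2$ and $1-\tau^{-2}\ge0$. ■

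By (5), the case $\tau=1$ implies Theorem 10 of PASS, where components of zero weight can be discarded. The case $J=1$ implies their Theorem 11. PASS stipulate $\tau>1$ when they introduce non-spherical priors, but do not repeat the condition in that theorem. Appendix A shows that the theorem does not hold for all $\tau>0$.

## 4. Comparison with Earlier Proofs

The arguments in Table 1 share Theorem 2, the Gaussian divergence and the triangle inequality. Each ends its estimate of $\|\hat{\mathbf w}_p-\mathbf w_p\|$ by iterating a one-step exponential bound and applying Markov's inequality. The table lists what else is needed once all citations are unfolded.

| Argument | Further ingredients | $\sqrt m\,\varepsilon/R$ | At $\delta=0.01$ |
|---|---|---|---|
| PASS, via Shawe-Taylor and Cristianini (2004) | Hoeffding's lemma; Doob martingale and the ranges of its increments; bounded differences of the norm; ghost sample and random signs; second moment bound | $2+\sqrt{2\ln(2/\delta)}$ | 5.26 |
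| Via Tolstikhin et al. (2017) | The same, without ghost sample and random signs | $1+\sqrt{2\ln(2/\delta)}$ | 4.26 |
| Section 3.2 | Lemma 4 | $\sqrt{2\ln(4/\delta)}$ | 3.46 |

Table 1: Three routes to the expectation-prior bound.

The proof of Lemma 4 is that of Hoeffding's lemma, the first item in the other rows, together with two pointwise facts: $\partial_{\mathbf h}^2H\le\|\mathbf h\|^2H$, and $\ln H$ is convex. These two facts replace all the remaining items. The earlier routes bound the mean of the norm and its fluctuation separately, which is why their coefficients have two terms. Here a single exponential moment does both jobs.

Quoting the centred inequality of Pinelis (1994, Theorem 3.5) would not be a shortcut. The best general bound on $\|y\phi(\mathbf x)-\mathbf w_p\|$ is $2R$, which leads to the coefficient $2\sqrt{2\ln(4/\delta)}$. This exceeds the coefficient of PASS for every $\delta\in(0,1]$.

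Vector means can also be controlled by a regret bound for online gradient descent (Rakhlin and Sridharan, 2017), or by a second PAC-Bayes argument over directions (Catoni and Giulini, 2018). Both methods add an auxiliary construction, with its own parameter, to a scalar exponential inequality.

## 5. Conclusions

The expectation-prior bound follows from the classical PAC-Bayes argument and one reverse Jensen inequality, both proved above in full. Leaving the feature vectors uncentred removes the need for McDiarmid's inequality and for a separate estimate of the expected norm. It also gives a smaller estimation term, which can be substituted directly into all three expectation-prior bounds of PASS.

## Appendix A.

We show that Theorem 11 of PASS fails for small $\tau$. Take the feature space $\mathbb R$, with $\phi\equiv1$ and $y\equiv1$, so that $\mathbf w_p=\hat{\mathbf w}_p=R=1$. Let $m=100$, $\delta=\frac12$, $\mathbf w=1$ and $\eta=\mu=2$. The estimation term of PASS is $b=(2+\sqrt{2\ln4})/10<\frac12$, and their bound reads
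$$\frac1{100}\left[\frac12\Big(\ln\tau^2+\frac{4b^2-3}{\tau^2}+3\Big)+\ln404\right].$$
This tends to $-\infty$ as $\tau\to0$, whereas $KL_+\ge0$ for every sample. In their proof, a chain of equalities omits the term $(\tau^{-2}-1)\langle\mathbf e,\mu\mathbf w\rangle^2$. For $\tau\ge1$ that term is nonpositive, so their conclusion is unaffected in the intended range.
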